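# An Analysis of the Regularizer Induced by AdamW in Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

AdamW is the standard optimizer for large neural networks, and its full-batch limits are known to be stationary for the training loss under a bound on the largest weight. The regularizer that this bound induces on the computed function has been understood only for one hidden layer. This work analyzes it at every depth. A fixed bound becomes vacuous as the width grows, but the suitably rescaled cost converges, and we give an exact variational formula for the limit. When every weight matrix touches a linear hidden layer, the limit is equivalent to ordinary weight decay, except that sums over inputs and outputs become maxima. We prove that this equivalence can fail when two ReLU layers are adjacent. For factorizations of a matrix into $L$ factors, we determine the smallest possible bound on the weights up to an absolute constant. It is given by the Schatten-$2/L$ quasi-norm under the worst reweighting of rows and columns, and a width of twice the rank suffices. As a consequence, the AdamW constraint completes $n\times n$ matrices of rank $r$ from $\tilde O(rn)$ samples under every sampling distribution, whereas ordinary weight decay can need $\Omega(n^{1+1/L})$ samples at rank one.

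## 1 Introduction

AdamW [1] rescales each coordinate of the gradient by a running estimate of its magnitude, and it separately shrinks the weights at a rate $\lambda$. Although this shrinkage is called weight decay, it does not act as a Euclidean penalty. Xie and Li [2] proved, under conditions on the step sizes and momenta, that if full-batch AdamW converges, then its limit is a KKT point of

$$\min_W\ \mathrm{Loss}(f_W)\quad\text{s.t.}\quad \|W_l\|_\infty\le 1/\lambda\ \text{ for every layer } l. \tag{1}$$

Here $\|\cdot\|_\infty$ denotes the largest absolute entry.

A norm on the weights affects predictions through its *representation cost*, which is the smallest norm with which a given function can be computed. For the Euclidean norm this cost is well studied. In a product of $L$ matrices it is a power of the Schatten-$2/L$ quasi-norm [3], which is the usual explanation of why depth and weight decay promote low rank.

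This work asks for the representation cost of the constraint in (1). The Euclidean analysis rotates every factor to diagonal form, and an entrywise bound does not survive such rotations. With two factors and unlimited width, the question is already that of Grothendieck's inequality. With more factors, to our knowledge, no characterization has been given, nor has it been shown whether the constraint promotes low rank at all.

**Paper contributions.** We study the feasible set and the global solutions of (1). We make no claim that a particular run of AdamW reaches a global solution. Our results are the following.

1. For any sequence of linear and ReLU layers, the cost rescaled by the width converges to an explicit variational expression.
2. For networks whose nonlinear layers are separated by linear ones, including residual networks, the constraint is equivalent to Euclidean constraints with a maximum over inputs and outputs. With two adjacent ReLU layers, the costs can differ by an unbounded factor.
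3. For deep matrix factorization we obtain a spectral formula, valid up to an absolute constant per layer. For two factors we also determine the sharp dependence on the excess width.
4. In matrix completion under arbitrary sampling, the AdamW constraint needs polynomially fewer samples than ordinary weight decay, at every fixed depth.

**Paper outline.** Section 2 discusses earlier work. Sections 3 and 4 treat general networks, Section 5 treats matrix factorization, and Section 6 treats matrix completion. Section 7 concludes. Proofs omitted from the main text are in the Supplementary Material.

## 2 Related Work

The $\ell_\infty$ geometry of coordinatewise optimizers was established by Xie and Li [2] for AdamW and by Chen et al. [4] for Lion. Gronich and Vardi [5] relate Adam on smooth homogeneous networks to $\ell_\infty$ margin maximization. Zhang et al. [6] study connectivity of the constrained solutions for two-layer ReLU networks. These results are stated in terms of the weights.

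Euclidean representation costs are studied by Dai et al. [3] for linear networks, and by Jacot [7] and Ongie and Parhi [8] for deep ReLU networks. Assalouh et al. [9] treat spectral norms. Neyshabur et al. [10] show that the capacity permitted by norms such as $\ell_\infty$ grows with the width. Cavazza et al. [11] use duplication of columns to show that the dropout penalty vanishes with the size of a factorization, and they rescale it by that size. We use both devices in Section 3.

The closest results concern two factors. Srebro and Shraibman [12] use Grothendieck's inequality to compare the convex hull of rank-one sign matrices with the max-norm $\gamma_2$. The latter is a maximum of weighted nuclear norms [13]. Together these facts give the case $L=2$ of Proposition 5 at unlimited width. Our proof uses Kashin subspaces [14, 15]. Their link with Grothendieck's inequality is classical [16], and their use for flat representations [17] and their stability under tensor products [18] are also known.

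The weakness of the nuclear norm under non-uniform sampling was identified by Salakhutdinov and Srebro [19]. Hazan et al. [20] obtain lower bounds from thin blocks of entries, a device we reuse. Ledent and Alves [21] give upper bounds for Schatten quasi-norms.

## 3 AdamW Criterion and Network Width

Fix $L\ge2$ and activations $\phi_1,\dots,\phi_{L-1}$, each of which is the identity or the ReLU $t\mapsto t_+$. We consider networks

$$f_W(x)=W_L\,\phi_{L-1}\big(W_{L-1}\cdots\phi_1(W_1x)\big)$$

from a fixed subset of $\mathbb R^n$ to $\mathbb R^m$. The width is the size of the largest hidden layer, and smaller layers may be padded with zeros. The letters $c$ and $C$ denote positive absolute constants.

Define

$$\beta_d(f)=\inf\{\max_l\|W_l\|_\infty:\ f_W=f,\ \text{width}\le d\}.$$

The infimum is attained when it is finite. Thus $f$ is feasible for (1) exactly when $\beta_d(f)\le1/\lambda$.

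Duplicating every hidden unit and halving its outgoing weights preserves $f$. After rebalancing the layers, this gives $\beta_{2d}(f)\le2^{-(L-1)/L}\beta_d(f)$. A fixed $\lambda$ therefore excludes no representable function at large width. We compensate by defining

$$\Theta_d(f)=d^{L-1}\beta_d(f)^L=d^{L-1}\inf\Big\{\prod_l\|W_l\|_\infty:\ f_W=f,\ \text{width}\le d\Big\}. \tag{2}$$

Keeping a bound on $\Theta_d$ fixed amounts to taking $\lambda\propto d^{1-1/L}$.

To describe the limit, we measure a matrix by the smallest rank-one matrix that dominates it:

$$\|W\|_\diamond=\min\{\|a\|\,\|b\|:\ a,b\ge0,\ |W_{ij}|\le a_ib_j\ \text{ for all } i,j\}.$$

In this definition, a vector indexed by hidden units is measured in $\ell_2$, and a vector indexed by inputs or outputs is measured in $\ell_\infty$. Let $\Lambda_h(f)$ be the infimum of $\prod_l\|W_l\|_\diamond$ over networks of width at most $h$ that compute $f$.

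**Proposition 1.** *For every architecture and all $d>h$,*

$$\Lambda_d(f)\le\Theta_d(f)\le(1-h/d)^{-(L-1)}\Lambda_h(f).$$

*Consequently, $\Theta_d(f)$ converges to $\Theta_\infty(f)=\inf_h\Lambda_h(f)$.*

*Proof.* Constant vectors $a,b$ show that $\|W_l\|_\diamond\le d\|W_l\|_\infty$ for inner matrices and $\|W_l\|_\diamond\le\sqrt d\|W_l\|_\infty$ for the two outer ones. This gives the first inequality.

For the second, take a network of width at most $h$ with $|W_l|\le a_lb_{l-1}^\top$ entrywise. Hidden units with $a_l(i)b_l(i)=0$ have no effect and can be deleted. If this empties a layer, then $f=0$ and there is nothing to prove.

Otherwise put $s_l=\langle a_l,b_l\rangle$, and replace unit $i$ of hidden layer $l$ by

$$k_i=\lceil(d-h)\,a_l(i)b_l(i)/s_l\rceil$$

copies. Divide their incoming weights by $a_l(i)$ and multiply their outgoing weights by $a_l(i)/k_i$. The function is unchanged, and $\sum_ik_i\le d$.

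The entries of the new $W_1$ are at most $\|b_0\|_\infty$ in absolute value. Those of the new $W_{l+1}$ are at most $s_l/(d-h)$, with an additional factor $\|a_L\|_\infty$ in the last layer. Multiply these bounds and use $s_l\le\|a_l\|_2\|b_l\|_2$. ∎

**Remark 1.** Between hidden layers, $\|\cdot\|_\diamond$ is Fremlin's tensor norm [22]. It satisfies $\|W\|_F\le\|W\|_\diamond\le\|W\|_\star$, where $\|\cdot\|_\star$ is the nuclear norm. For the upper bound, take $a,b$ to be the row norms of a balanced factorization $W=UV^\top$.

## 4 Connections with Weight Decay

After the layers are rebalanced, ordinary weight decay penalizes a power of $\prod_l\|W_l\|_F$. Let $\|\cdot\|_{\rm row}$ and $\|\cdot\|_{\rm col}$ denote the largest Euclidean norm of a row and of a column. Define

$$\Omega_h(f)=\inf\Big\{\|W_L\|_{\rm row}\,\|W_{L-1}\|_F\cdots\|W_2\|_F\,\|W_1\|_{\rm col}:\ f_W=f,\ \text{width}\le h\Big\}. \tag{3}$$

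This differs from weight decay only in that the sums over inputs and outputs are replaced by maxima.

Call an architecture *interleaved* if every weight matrix has a linear hidden layer at one of its ends. Deep linear networks are interleaved. So is a linear embedding followed by blocks $z\mapsto B(Az)_+$ and a linear readout.

**Proposition 2.** *For every interleaved architecture and all $d\ge4h$,*

$$\Omega_d(f)\le\Theta_d(f)\le C^{L-1}\Omega_h(f).$$

Since $\Theta_d$ has degree $L$ in the weights, the factor $C^{L-1}$ changes $\lambda$ by at most an absolute constant.

Skip connections do not affect this conclusion. Consider residual networks

$$z_0=Px,\qquad z_l=z_{l-1}+B_l(A_lz_{l-1})_+,\qquad f(x)=Qz_T.$$

Let $\mathcal A_d(\beta)$ be the set of functions computed at width $d$ with all entries bounded by $\beta$. Let $\mathcal E_h(s,t)$ be the set computed at width $h$ with $\|P\|_{\rm col}\|Q\|_{\rm row}\le s$ and $\|A_l\|_F\|B_l\|_F\le t$ for every $l$.

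**Proposition 3.** *For every number of blocks $T$, every even $d$ and every $\beta>0$,*

$$\mathcal E_{d/2}(c\,d\beta^2,\ c\,d^2\beta^2)\subseteq\mathcal A_d(\beta)\subseteq\mathcal E_d(d\beta^2,\ d^2\beta^2).$$

One might expect the same equivalence in every architecture. The next result rules this out. Let $g(u,v)=(u_+-v_+)_+$, and for $x_1,\dots,x_s\in\mathbb R^2$ let

$$f_s(x_1,\dots,x_s)=g(x_1)+\dots+g(x_s).$$

**Proposition 4.** *With $L=3$ and two ReLU layers, $f_s$ is computed on $\mathbb R^{2s}$ by a network with $\prod_l\|W_l\|_F=2s^{3/2}$. However, $\Theta_d(f_s)\ge s^2/107$ for every $d$. This order is sharp, since $\Theta_\infty(f_s)\le2s^2$.*

The lower bound holds for every exact representation of $f_s$. Hence $\|\cdot\|_\diamond$ cannot be replaced by the Frobenius norm in Proposition 1, even up to constants.

## 5 Deep Matrix Factorization with Bounded Entries

Now let all layers be linear, so that the network computes $M=W_L\cdots W_1\in\mathbb R^{m\times n}$. Write $\|Z\|_{2/L}=(\sum_k\sigma_k(Z)^{2/L})^{L/2}$ for the Schatten quasi-norm, and define

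$$\Gamma(M)=\max_{p,q}\ \big\|{\rm diag}(p)^{1/2}\,M\,{\rm diag}(q)^{1/2}\big\|_{2/L}, \tag{4}$$

where $p$ and $q$ range over probability vectors. The effect of a finite width is measured by

$$\psi(d,r)=\min\Big\{d,\ \frac d{d-r}\log\frac{ed}{d-r}\Big\},\qquad\psi(r,r)=r.$$

**Proposition 5.** *For every $L\ge2$, every $M$ of rank $r\ge1$ and every $d\ge r$,*

$$\Gamma(M)\le\Theta_d(M)\le\big(C\psi(d,r)\big)^{L-1}\Gamma(M).$$

*In particular, there is an absolute constant $C_0\ge1$ such that $\Theta_d(M)\le C_0^{L-1}\Gamma(M)$ whenever $d\ge2r$. For these widths,*

$$\Big(\frac{\Gamma(M)}{d^{L-1}}\Big)^{1/L}\le\beta_d(M)\le C_0\Big(\frac{\Gamma(M)}{d^{L-1}}\Big)^{1/L}.$$

The entrywise constraint therefore does promote low rank. Indeed, $\Gamma(M)^{2/L}\le r\|M\|_\infty^{2/L}$, and uniform weights in (4) show that $\Gamma(M)^{2/L}\to r$ as $L\to\infty$. For fixed $d\ge2r$ and large depth, $(d\beta_d(M))^2$ thus equals the rank up to an absolute factor.

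Under ordinary weight decay, width beyond the rank brings no benefit. Under (1) it does, and for two factors the function $\psi$ gives the exact worst-case order.

**Proposition 6.** *Let $L=2$. For every $r\geq1$ there is a matrix $M$ of rank $r$ such that $\Theta_d(M)\ge c\,\psi(d,r)\,\Gamma(M)$ for all $d\ge r$.*

Finally, let $\nu$ be the norm whose unit ball is the convex hull of the rank-one sign matrices.

**Proposition 7.** *For all $L$ and $d$, the convex envelope of $\Theta_d$ is $\nu$.*

*Proof.* Expand $W_L\cdots W_1$ over the $d^{L-1}$ choices of one unit in each hidden layer. Each term has the form $uv^\top$ with $\|u\|_\infty\|v\|_\infty\le\prod_l\|W_l\|_\infty$. Hence $\nu\le\Theta_d$.

For sign vectors $u,v$, take $W_1=\mathbf 1v^\top$, $W_L=u\mathbf 1^\top/d^{L-1}$ and all-ones inner matrices. This gives $\Theta_d(uv^\top)\le1$. Every $M$ is a convex combination of matrices $\nu(M)uv^\top$, so every convex minorant of $\Theta_d$ is at most $\nu$. ∎

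**Remark 2.** By Proposition 7, maximizing a linear function over the feasible set of (1) is the $\infty\to1$ norm problem, which is NP-hard [23]. In contrast, (4) reduces to a concave maximization, because by identity (6) below the $2/L$-th power of its objective is an infimum of affine functions of $(p,q)$.

## 6 Matrix Completion under Arbitrary Sampling

We observe $N$ independent samples $(i,j,y)$ from an arbitrary distribution on $[n]\times[n]\times[-1,1]$. Let $\bar M$ denote $M$ with its entries clipped to $[-1,1]$. Write $R(M)=\mathbb E(\bar M_{ij}-y)^2$, and let $\hat R$ be its empirical version. Let $R_r^*$ be the smallest risk of a matrix with rank at most $r$ and entries in $[-1,1]$.

**Proposition 8.** *Let $L\ge2$.*

*(a) Let $d\ge2r$ and $\lambda=(d/(C_0\sqrt r))^{1-1/L}$. Let $\hat M$ be the product of the factors of a global solution of (1) with loss $\hat R$. Then, for every distribution,*

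$$\mathbb ER(\hat M)-R_r^*\le C\sqrt{\frac{rn}N}\,\log^2(enN).$$

*(b) Let $d\ge n$ and $n\le N\le n^{1+1/L}/384$. There is a distribution such that, for every choice of $\mu>0$, even one that depends on the sample, the product $\hat M$ of any global minimizer of $\hat R(W_L\cdots W_1)+\frac\mu L\sum_l\|W_l\|_F^2$ satisfies*

$$\mathbb ER(\hat M)-R_1^*\ge1/128.$$

The bound in (a) depends on neither the depth nor the width. The difference between the two parts comes from the maximum in (4). Weight decay charges little for fitting noise in a few frequently observed columns, whereas (4) can put all of its weight on those columns.

## 7 Conclusions

We have characterized the regularizer induced by the weight constraint of AdamW. In interleaved and residual networks, it agrees with Euclidean control of the inner matrices and takes a worst case over inputs and outputs. In deep matrix factorization it is a worst-case weighted Schatten quasi-norm, which makes the resulting low-rank bias effective under every sampling distribution. Between adjacent ReLU layers it is a different norm, and the difference is visible in function space. Two questions are left open: whether the gap in Proposition 4 persists under approximate representation, and when AdamW reaches nearly global solutions of (1).

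## Supplementary Material

### Proofs from Section 4: Connections with Weight Decay

Put $\omega(D,j)=\min\{1,\log(eD/j)/j\}$ and $\omega(D,0)=1$, so that $\psi(d,r)=d\,\omega(d,d-r)$. We use the theorem of Kashin, Garnaev and Gluskin [14, 15] in the following form. For $0\le j<D$:

- **(K1)** With probability at least $2/3$, a uniformly random subspace of $\mathbb R^D$ of codimension $j$ satisfies $\|z\|_2^2\le C\omega(D,j)\|z\|_1^2$ for all of its elements $z$.
- **(K2)** Every subspace of codimension at most $j$ contains some $z\ne0$ with $\|z\|_2^2\ge c\,\omega(D,j)\|z\|_1^2$.

The next lemma makes the entries of a matrix uniformly small. The error that this introduces stays in a subspace that later layers ignore.

**Lemma 1.** *Let $D\ge h\ge1$. There are an orthogonal decomposition $\mathbb R^D=E_0\oplus E_1\oplus E_2$, a linear isometry $J$ from $\mathbb R^h$ onto $E_0$, and $\kappa\ge1$ with $\kappa^2\le C\psi(D,h)$, such that the following hold.*

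*(i) For every $w\in\mathbb R^h$ there are $w^+\in Jw+E_1$ and $w^-\in Jw+E_2$ with $\|w^\pm\|_\infty\le\kappa\|w\|_2/\sqrt D$.*

*(ii) For every $W\in\mathbb R^{h\times h}$ there is $\widehat W\in\mathbb R^{D\times D}$ with $\|\widehat W\|_\infty\le\kappa^2\|W\|_F/D$ that maps $Jz+E_1$ into $JWz+E_1$, for every $z$.*

*(iii) If $v\in Jz+E_1$, then $\langle w^-,v\rangle=\langle w,z\rangle$.*

*Proof.* Let $k=D-h$. Take a uniformly random orthogonal decomposition with dimensions $h$, $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$. We claim that for some outcome

$$\|z\|_2\le\frac\kappa{\sqrt D}\|z\|_1\quad\text{for all } z\in E_1^\perp\cup E_2^\perp. \tag{5}$$

If $k\le1$, this holds with $\kappa^2=D=\psi(D,h)$. If $k\ge2$, both subspaces have codimension at least $k/3$, and the claim follows from (K1) and a union bound.

(i) By (5), the functional $\langle Jw,\cdot\rangle$ on $E_1^\perp$ has norm at most $\kappa\|w\|_2/\sqrt D$ with respect to $\ell_1$. Its Hahn–Banach extension is a vector $w^+$ with the same bound in $\ell_\infty$. The two functionals agree on $E_1^\perp$, so $w^+-Jw\in E_1$. The construction of $w^-$ is the same.

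(ii) Let $Z$ have its columns in $E_1^\perp$ and its rows in $E_2^\perp$. Apply (5) to the columns, then Minkowski's inequality, then (5) to the rows:

$$\|Z\|_F\le\frac\kappa{\sqrt D}\Big(\sum_j\Big(\sum_i|Z_{ij}|\Big)^2\Big)^{1/2}\le\frac\kappa{\sqrt D}\sum_i\|Z_{i,:}\|_2\le\frac{\kappa^2}D\sum_{i,j}|Z_{ij}|.$$

Extend the functional $Z\mapsto\langle JWJ^\top,Z\rangle$ from this space of matrices by Hahn–Banach. We obtain $\widehat W$ with the stated entrywise bound and with

$$u^\top\widehat Wv=u^\top JWJ^\top v\qquad\text{for all }u\in E_1^\perp,\ v\in E_2^\perp.$$

If $v\in Jz+E_1$, then $v\in E_2^\perp$ and $J^\top v=z$. Hence $\widehat Wv-JWz\in E_1$.

(iii) This follows because $E_0,E_1,E_2$ are mutually orthogonal. ∎

**Proof of Proposition 2.** Each norm in (3) is at most the corresponding $\|\cdot\|_\diamond$. Therefore $\Omega_d\le\Lambda_d\le\Theta_d$.

For the upper bound, take a network of width $h$ and apply Lemma 1 with $D=2h$, so that $\kappa\le C$. Enlarge each linear hidden layer to size $D$, and change the matrices as follows.

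- In a matrix from the input or a ReLU layer to a linear layer, replace each column $w$ by $w^+$.
- Replace a matrix $W$ between two linear hidden layers by $\widehat W$.
- In a matrix from a linear layer to a ReLU layer or the output, replace each row $w$ by $w^-$.

Since the architecture is interleaved, these cases cover every matrix. By induction over the layers, a linear layer whose original state was $z$ now has a state in $Jz+E_1$. By (iii), the ReLU layers and the output keep their original values.

In the first case, the new matrix is dominated by $ab^\top$, where $a=\kappa\mathbf 1/\sqrt D$ and $b$ lists the original column norms. Its $\diamond$-norm is thus at most $\kappa\|W\|_F$, or $\kappa\|W\|_{\rm col}$ for the input matrix. The third case is symmetric. In the second case, $\|\widehat W\|_\diamond\le\kappa^2\|W\|_F$.

Each linear hidden layer contributes two factors of $\kappa$, so $\Lambda_{2h}\le\kappa^{2(L-1)}\Omega_h$. For $d\ge4h$, Proposition 1 now gives $\Theta_d\le(2\kappa^2)^{L-1}\Omega_h$. ∎

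**Proof of Proposition 3.** The second inclusion is immediate. For the first, apply Lemma 1 with $D=d$ and $h=d/2$. Replace the columns $w$ of $P$ and $B_l$ by $w^+$, and the rows $w$ of $Q$ and $A_l$ by $w^-$. The residual state then lies in $Jz_l+E_1$ at every step, so the function is unchanged. The new outer matrices satisfy $\|P\|_\infty\|Q\|_\infty\le\kappa^2c\beta^2$.

Fix a block. Let $a$ list the original row norms of $A_l$, and let $b$ list the original column norms of $B_l$. Delete, rescale and duplicate its ReLU units as in Proposition 1, with $k_i=\lceil(d/2)a_ib_i/\langle a,b\rangle\rceil$. The block then has at most $d$ units, and

$$\|A_l\|_\infty\|B_l\|_\infty\le\frac\kappa{\sqrt d}\cdot\frac\kappa{\sqrt d}\cdot\frac{2\langle a,b\rangle}d\le2\kappa^2c\beta^2.$$

Take $c\le1/(2\kappa^2)$. By positive homogeneity, each pair $(A_l,B_l)$ and the pair $(P,Q)$ can be rebalanced so that all entries are bounded by $\beta$. ∎

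**Proof of Proposition 4.** Take $W_1=I_{2s}$, $W_2=I_s\otimes(1,-1)$ and $W_3=\mathbf 1^\top$. The product of the Frobenius norms is $2s^{3/2}$. The product of the $\diamond$-norms is at most $\sqrt{2s}\cdot\sqrt2s\cdot\sqrt s=2s^2$.

For the lower bound, fix any network of width $d$ that computes $f_s$ with entries bounded by $\beta$.

*Step 1: a test functional.* For a function $u$ on the unit circle, put

$$\tau(u)=\frac1{2\pi}\int_0^{2\pi}u(\cos t,\sin t)\cos3t\,dt.$$

This functional vanishes on linear functions and on even functions. It therefore vanishes on $\ell_+=(\ell+|\ell|)/2$ for every linear $\ell$. On the other hand,

$$2\pi\,\tau(g)=\int_{-\pi/2}^{\pi/4}\cos t\cos3t\,dt-\int_0^{\pi/4}\sin t\cos3t\,dt=\frac14.$$

*Step 2: freezing units.* Let $\xi_1,\dots,\xi_s$ be independent, with $\xi_i$ uniform on the unit circle of block $i$ and zero elsewhere. At stage $i$, evaluate the current network at $\xi_i$. *Freeze* each remaining ReLU whose preactivation is nonzero, by replacing its activation with the identity if the preactivation is positive and with zero if it is negative.

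By the chain rule, the modified network computes the one-sided directional derivative of the previous network at $\xi_i$. For $x$ supported on blocks after $i$ and $t>0$, we have $f_s(\xi_i+tx)=f_s(\xi_i)+tf_s(x)$. By induction, just before stage $i$ the network computes $f_s$ on all inputs supported on blocks $i,\dots,s$. In particular, it computes $g$ on block $i$.

Let $P_i$ be the number of rows of $W_1$ whose first nonzero block is $i$. Let $Q_i$ be the expected number of second-layer units frozen at stage $i$. Then $\sum_iP_i\le d$ and $\sum_iQ_i\le d$.

*Step 3: the cost of one stage.* Condition on the earlier stages and restrict the input to the circle of block $i$. Almost surely, every first-layer unit with a nonzero weight on an earlier block is already frozen. So the preactivation of a second-layer unit $j$ has the form $h_j=\ell_j+e_j$, where $\ell_j$ is linear and

$$|e_j|\le\eta:=\sqrt2\,\beta^2P_i.$$

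Since $h_j$ is a combination of linear functions and their positive parts, $\tau(h_j)=0$. Frozen second-layer units thus contribute nothing to $\tau(g)$.

For an unfrozen unit, let $\pi_j=\Pr(h_j(\xi_i)\ne0)$, which is the probability that it is frozen at this stage. We claim that $|\tau((h_j)_+)|\le3\eta\pi_j$.

- If $\pi_j\ge1/2$, then $|\tau((h_j)_+)|=|\tau((h_j)_+-(\ell_j)_+)|\le\eta\le2\eta\pi_j$.
- If $\pi_j<1/2$, then $|\ell_j|\le\eta$ on more than half of the circle. This forces $|\ell_j|\le\sqrt2\eta$ on the whole circle. Hence $|h_j|\le3\eta$, and $h_j$ is nonzero on a set of probability $\pi_j$.

Sum over the units, use the bound $\beta$ on the output weights, and take expectations. This gives

$$\frac1{8\pi}\le3\sqrt2\,\beta^3P_iQ_i\qquad\text{for every } i.$$

By Cauchy–Schwarz, $\sum_i\sqrt{P_iQ_i}\le d$. Therefore $d^2\beta^3\ge s^2/(24\sqrt2\pi)\ge s^2/107$. ∎

### Proofs from Section 5: Deep Matrix Factorization with Bounded Entries

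We use the variational form of the Schatten quasi-norm [3]. For any width at least the rank of $Z$,

$$\|Z\|_{2/L}^{2/L}=\min_{Z_L\cdots Z_1=Z}\frac1L\sum_l\|Z_l\|_F^2=\min_{Z_L\cdots Z_1=Z}\prod_l\|Z_l\|_F^{2/L}. \tag{6}$$

Placing two factorizations in parallel shows that $\|\cdot\|_{2/L}^{2/L}$ is subadditive.

**Lemma 2.** *Let $M$ have rank $r\ge1$, and let $0<\varepsilon<1$. There is a factorization $M=U\Sigma^{1-2/L}V^\top$, with $\Sigma$ a positive diagonal $r\times r$ matrix, such that*

$$F:={\rm tr}\,\Sigma^{2/L}\le\Gamma(M)^{2/L},\qquad\|U\|_{\rm row}^2,\ \|V\|_{\rm row}^2\le\frac F{1-\varepsilon}.$$

*Moreover, $\Omega_h(M)=\Gamma(M)$ for every $h\ge r$.*

*Proof.* Write $D_p={\rm diag}(p)$ and $F(p,q)=\|D_p^{1/2}MD_q^{1/2}\|_{2/L}^{2/L}$. This function is smooth for positive $p,q$, because the rank of the weighted matrix is constant there. Maximize it over probability vectors with $p_i\ge\varepsilon/m$ and $q_j\ge\varepsilon/n$.

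At a maximizer, take the compact singular value decomposition $D_p^{1/2}MD_q^{1/2}=A\Sigma B^\top$, and set

$$U=D_p^{-1/2}A\Sigma^{1/L},\qquad V=D_q^{-1/2}B\Sigma^{1/L}.$$

Then $M=U\Sigma^{1-2/L}V^\top$. Differentiating gives

$$L\frac{\partial F}{\partial p_i}=\frac{(A\Sigma^{2/L}A^\top)_{ii}}{p_i}=\|U_{i,:}\|_2^2,\qquad\sum_ip_i\|U_{i,:}\|_2^2=F.$$

By optimality, every index with $p_i>\varepsilon/m$ has the largest partial derivative. These indices carry mass at least $1-\varepsilon$. Hence $(1-\varepsilon)\|U\|_{\rm row}^2\le F$, and the same holds for $V$.

Taking $W_L=U$, $W_1=V^\top$ and all inner factors equal to $\Sigma^{1/L}$ gives $\Omega_r(M)\le F^{L/2}/(1-\varepsilon)$. Letting $\varepsilon\to0$ shows that $\Omega_h(M)\le\Gamma(M)$.

Conversely, any factorization satisfies $\|D_p^{1/2}W_L\|_F\le\|W_L\|_{\rm row}$ and $\|W_1D_q^{1/2}\|_F\le\|W_1\|_{\rm col}$ for all probability vectors $p,q$. So (6) gives $\Gamma(M)\le\Omega_h(M)$. ∎

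**Proof of Proposition 5.** By Lemma 2, $\Gamma=\Omega_d\le\Theta_d$.

For the upper bound, take a factorization of width $r$. Apply the three replacements from the proof of Proposition 2, now with $h=r$ and $D=d$. The product is unchanged. The entries of the new first, inner and last factors are bounded, respectively, by

$$\frac{\kappa\|W_1\|_{\rm col}}{\sqrt d},\qquad\frac{\kappa^2\|W_l\|_F}d,\qquad\frac{\kappa\|W_L\|_{\rm row}}{\sqrt d}.$$

By (2) and Lemma 2,

$$\Theta_d(M)\le\kappa^{2(L-1)}\Omega_r(M)\le(C\psi(d,r))^{L-1}\Gamma(M).$$

Finally, $\psi(d,r)\le2\log(2e)$ when $d\ge2r$. ∎

**Proof of Proposition 6.** Let $\mathcal N$ be a finite $1/2$-net of the unit sphere of $\mathbb R^r$, so that $\|\xi\|_2\le2\max_{y\in\mathcal N}|\langle\xi,y\rangle|$ for all $\xi$. Put $M_{xy}=\langle x,y\rangle$ for $x,y\in\mathcal N$. This matrix has rank $r$, and $\Gamma(M)\le1$ by Lemma 2.

If $d\ge2r$, the claim follows from $\Theta_d\ge\Gamma$. Suppose that $d<2r$, and write $M_{xy}=\langle a_x,b_y\rangle$ with $a_x,b_y\in[-\beta,\beta]^d$. The spans of the $a_x$ and of the $b_y$ each have dimension at least $r$. Their intersection therefore has codimension at most $2(d-r)<d$.

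Take $z=\sum_xs_xa_x=\sum_yt_yb_y$ in this intersection, and put $\xi=\sum_xs_xx$ and $\zeta=\sum_yt_yy$. Since $\langle\xi,y\rangle=\langle z,b_y\rangle$ for all $y\in\mathcal N$, we have $\|\xi\|_2\le2\beta\|z\|_1$. The same bound holds for $\zeta$. Hence

$$\|z\|_2^2=\langle\xi,\zeta\rangle\le4\beta^2\|z\|_1^2.$$

By (K2), $d\beta^2\ge(c/4)\,d\,\omega(d,2(d-r))$, which is at least a constant multiple of $\psi(d,r)$. ∎

### Proofs from Section 6: Matrix Completion under Arbitrary Sampling

**Proof of Proposition 8(a).** The feasible set is $\mathcal M=\{M:\Theta_d(M)\le\theta\}$, where $\theta=(C_0\sqrt r)^{L-1}$.

If $M$ has rank at most $r$ and entries in $[-1,1]$, then every weighted matrix in (4) has Frobenius norm at most one. So $\Gamma(M)\le r^{(L-1)/2}$, and $M\in\mathcal M$ by Proposition 5.

Now take any nonzero $M\in\mathcal M$, and apply Lemma 2 with $\varepsilon=1/2$. Put $k=\lceil C_0^2r\rceil$. Write $M=M_1+M_2$, where $M_1$ collects the terms belonging to the $k$ largest entries of $\Sigma$. Each remaining entry $\sigma$ satisfies $\sigma^{2/L}\le F/k$. Thus $M_2=U'V'^\top$ with

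$$\|U'\|_{\rm row}\|V'\|_{\rm row}\le2F(F/k)^{(L-2)/2}\le2\theta k^{1-L/2}\le2C_0\sqrt r.$$

Lemma 2 and Propositions 5 and 7, applied with two factors, give $\nu(M_2)\le\rho:=2C_0^2\sqrt r$.

It follows that $M_2$ is the expectation of $\rho$ times a random rank-one sign matrix. For $0<\delta\le1$, an average of $\lceil\rho^2/\delta^2\rceil$ independent copies has variance at most $\delta^2$ in each entry. Hence $M$ is within $\delta$, in the empirical $L^2$ norm, of a matrix of rank at most $Cr/\delta^2$. Clipping does not increase this distance.

We use two standard facts. Matrices of size $n\times n$ and rank at most $t$ have pseudo-dimension at most $Ctn\log(en)$ [24], and clipping does not increase it. A $[-1,1]$-valued class of pseudo-dimension $v$ has $L^2$ metric entropy at most $Cv\log(2/\delta)$ at scale $\delta$ [25]. The clipped class $\bar{\mathcal M}$ therefore has entropy at most

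$$C\,rn\log(en)\,\delta^{-2}\log(2/\delta).$$

Dudley's entropy integral over $N^{-1/2}\le\delta\le1$ bounds its Rademacher complexity by $C\sqrt{rn/N}\log^2(enN)$. The squared loss is $4$-Lipschitz on $[-1,1]$, so symmetrization and contraction give the claim. ∎

**Proof of Proposition 8(b).** Put $k=\lceil N/n\rceil$. Then $N\le nk\le2N$ and $k\le n^{1/L}/192\le n/2$. Define the distribution as follows.

- With probability $1/2$, draw a uniform entry from the first $k$ columns, and let $y$ be an independent fair sign.
- Otherwise, draw a uniform entry from the other columns, and let $y=1$.

The regression function $M^*$ is zero on the first $k$ columns and one elsewhere. It has rank one, so the excess risk of $\hat M$ is the mean squared difference between its clipped entries and those of $M^*$. By (6), $\hat M$ minimizes $\hat R(M)+\mu\|M\|_{2/L}^{2/L}$ over all $n\times n$ matrices.

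Let $\mathcal S$ be the set of entries in the first $k$ columns that are observed exactly once. Then

$$\mathbb E|\mathcal S|\ge\frac N2\Big(1-\frac{N-1}{2nk}\Big)\ge\frac N4.$$

It therefore suffices to prove that, for every sample and every $\mu>0$,

$$R(\hat M)-R_1^*\ge\frac{|\mathcal S|-N/8}{16N}. \tag{7}$$

*Case $\mu\ge4n^{-2/L}$.* Comparison with the zero matrix gives $\mu\|\hat M\|_{2/L}^{2/L}\le1$. Hence $\|\hat M\|_F\le\|\hat M\|_{2/L}\le n/4$. The last $n-k$ columns then contribute excess risk at least

$$\frac12\Big(1-\frac{n/4}{\sqrt{n(n-k)}}\Big)^2\ge\frac18.$$

Since $|\mathcal S|\le N$, this implies (7).

*Case $\mu<4n^{-2/L}$.* Let $\mathcal S_0$ be the set of entries of $\mathcal S$ with $|\hat M_{ij}|<1/2$. Let $E$ equal $y-\hat M_{ij}$ on $\mathcal S_0$ and zero elsewhere. This matrix has rank at most $k$ and entries bounded by $3/2$, so

$$\|E\|_{2/L}^{2/L}\le k^{1-1/L}\|E\|_F^{2/L}\le\tfrac32\,k\,n^{1/L}.$$

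Adding $E$ to $\hat M$ lowers $\hat R$ by at least $|\mathcal S_0|/(4N)$. By subadditivity, it raises the penalty by at most $6kn^{-1/L}\le1/32$. Optimality of $\hat M$ thus forces $|\mathcal S_0|\le N/8$.

Each entry of $\mathcal S\setminus\mathcal S_0$ has probability $1/(2nk)\ge1/(4N)$ and squared error at least $1/4$. This proves (7). Taking expectations gives the bound $1/128$. ∎
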